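# The Asymmetric TSP and Path-TSP: No Polynomially Searchable Neighbourhood of Size $(n!)^{1/2+\varepsilon}$ Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

**Abstract**

The assignment neighbourhood of the travelling salesman problem contains $n^{(1/2-o(1))n}$ tours and can be searched in polynomial time. Deineko and Woeginger asked whether the exponent $1/2$ can be increased. We show that for general, not necessarily symmetric, distances it cannot, unless NP ⊆ P/poly. The result covers every neighbourhood that is independent of the distances and has at least $n^{(1/2+\varepsilon)n}$ members for all large $n$. It also holds for the Path-TSP. For symmetric distances we obtain the same conclusion for the TSP above the exponent $3/4$. Without any complexity assumption, we show that the convex hull of any $n^{(1/2+\varepsilon)n}$ directed tours has extension complexity $2^{n^{\Omega(1)}}$.

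**Keywords:** *combinatorial optimization, TSP, Path-TSP, exponential neighbourhood, computational complexity, entropy.*

## 1 Introduction

Given $n$ cities and a matrix of distances, the TSP asks for a shortest tour, and the Path-TSP asks for a shortest path through all cities between two prescribed ends. A *neighbourhood* is a set $\mathcal N_n$ of feasible solutions, fixed for every $n$ independently of the distances. Local search applies it after renumbering the cities along the current solution. It is *polynomially searchable* if its shortest member can be found in polynomial time for every distance matrix.

Solvable special cases are a standard source of such neighbourhoods. Çela, Deineko and Woeginger [3] solve the Path-TSP on Demidenko and Van der Veen matrices by optimizing over structured sets of paths, and they propose these sets for local search. This raises the question of how large any such set can be.

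The assignment neighbourhood of Sarvanov and Doroshko fixes every second city and permutes the others, which gives $\lfloor n/2\rfloor!$ tours. Extensions by Punnen and Gutin gain only factors of lower order, see [6] and the survey [8]. Deineko and Woeginger [4] asked whether size $(\alpha n)!$ is attainable for some $\alpha>1/2$. The best upper bound that we know of is due to Gutin and Yeo [7]: unless NP ⊆ P/poly, size $\beta(n-k)!$ is impossible for fixed $\beta>0$ and $k$. This leaves open every exponent between $1/2$ and $1$.

**Our contribution.** We answer the question of Deineko and Woeginger in the negative, assuming NP ⊄ P/poly. No neighbourhood with at least $n^{(1/2+\varepsilon)n}$ members for all large $n$ is then polynomially searchable, for the asymmetric TSP or Path-TSP (Theorem 2). For the symmetric TSP we prove this with $3/4$ in place of $1/2$ (Theorem 3). We also obtain an unconditional lower bound for linear programs (Theorem 4).

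All three results follow from an embedding of satisfiability into an arbitrary large set of tours (Theorem 1). Its basic gadget is a ring of fixed subpaths separated by single cities. Either every separating city is attached to the subpath before it, or every one is attached to the subpath after it. Doing both would create a subtour. The exponent $1/2$ enters twice. Above it, the entropies of a city given its past and given its future add up to more than $\log n$, which lets us close the rings. Also, the two neighbours of a city do not determine each other, which lets us connect the gadgets. The second property fails in the assignment neighbourhood.

Several techniques are borrowed: passing to a spread subfamily [1], conditioning on a random number of observations [11, 13], entropy increments along random walks [9], and second moment arguments for planted structures [12].

## 2 Definitions and Notations

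**Definition 1** *A* tour *is a directed Hamiltonian cycle, written $T=\langle T_1=1,T_2,\dots,T_n\rangle$. The predecessor and successor of a city $c$ are $c^-$ and $c^+$, and $W(c)=(c^-,c^+)$ is its* window. *For $z=T_p$ we put $\mathrm{past}(z)=\langle T_1,\dots,T_{p-1}\rangle$ and $\mathrm{fut}(z)=\langle T_{p+1},\dots,T_n\rangle$.*

**Definition 2** *A nonempty set $\mathcal N$ of tours is* $\varepsilon$-spread *if every set of $j$ arcs lies in at most $n^{-(1/2+\varepsilon)j}|\mathcal N|$ of its tours. In particular, $|\mathcal N|\ge n^{(1/2+\varepsilon)n}$.*

**Definition 3** *A* formula *is a set of clauses, each consisting of three not necessarily distinct variables. A* solution *is a 0/1 assignment with exactly one true occurrence per clause. A digraph $\Delta$ on the cities* encodes *the formula if two arcs $e_\xi^0,e_\xi^1$ are specified for each variable $\xi$, every tour in $\Delta$ uses exactly one of the two, and the assignment it represents in this way is a solution.*

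Logarithms are natural and $\Lambda=\log n$. Implied constants depend only on $\varepsilon$, and $\tilde O$ also hides powers of $\Lambda$. We write $H$ for entropy, $I$ for mutual information and $\|\cdot\|$ for the $\ell_1$-norm. Tuples of random variables are identified with the σ-fields they generate. By $\Pr(X\mid\mathcal X)$ we mean the conditional probability of the value that $X$ actually takes. We use the following standard facts.

* **(F1)** $\mathbb E\|\mathrm{law}(X\mid\mathcal X,Y)-\mathrm{law}(X\mid\mathcal X)\|^2\le 2I(X;Y\mid\mathcal X)$ (Pinsker).
* **(F2)** For an $\mathcal X$-measurable vector $\nu$, the quantity $\mathbb E[\,\|\mathrm{law}(X\mid\mathcal X')-\nu\|\mid\mathcal X]$ is nondecreasing in $\mathcal X'\supseteq\mathcal X$ (Jensen).
* **(F3)** If $\mathcal X\subseteq\mathcal X'$, then $\Pr(X\mid\mathcal X)>C\Pr(X\mid\mathcal X')$ has probability at most $1/C$ (Markov).
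* **(F4)** If $X$ has at most $2n$ values and can be guessed from $\mathcal X$ with error probability at most $\xi\ge1/n$, then $H(X\mid\mathcal X)=O(\xi\Lambda)$ (Fano). Two independent copies of $X$ differ with probability at most $H(X)$.
* **(F5)** There is a random map $g$ from the distributions on a finite set to that set such that $g(\nu)$ has law $\nu$ and $\Pr[g(\nu)\ne g(\nu')]\le\|\nu-\nu'\|$ (correlated sampling [10]).

In Sections 3–5, up to Theorem 1, $\mathcal N$ is $\varepsilon$-spread, $\varepsilon\le1/4$, and $n$ is large. We use parameters
$$k\ll t\ll 1/\varphi\ll1/\theta\ll S\ll L/\ell\ll A\ll J\ll1/\gamma\ll Q\ll K\ll n. \tag{1}$$
Each term is, up to rounding, a fixed positive power of $n$. Here $a\ll b$ means $b\ge a^C$ for a sufficiently large $C=C(\varepsilon)$. The number $\ell$ is defined in Section 3. We put $h=\lceil\varphi^{-3}\rceil$ and $q=\lceil\varphi^{-5}\rceil$.

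Reversing all tours exchanges past and future. We call the resulting version of a definition or statement its *mirror image*.

## 3 The structure of spread sets of tours

We choose a distribution on $\mathcal N$ by maximizing a potential. A *configuration* consists of a random tour $T\in\mathcal N$ and disjoint *classes* $Z\subseteq\{2,\dots,n\}$. Each class has a *spacing* $\ell_Z\le n$, which is a power of two. The positions of two cities of $Z$ must always differ by at least $\ell_Z$.

Let $U_0$ be the union of the classes. With $z$ uniform in $Z$ and independent of $T$, put
$$\Phi(Z)=|Z|\Big[H(z\mid\mathrm{past})+H(z\mid\mathrm{fut})-(1+\tfrac\varepsilon3)\log|Z|+\tfrac\varepsilon3\log\ell_Z-\tfrac{2\varepsilon}3\Lambda\Big],$$
$$\Psi=\frac4\varepsilon\Big[H(T)+\frac12\sum_{c\notin U_0}\big((1+2\varepsilon)\Lambda-H(W(c))\big)_+\Big]-\frac\varepsilon4\sum_cH(W(c))+\sum_Z\Phi(Z).$$
A maximizer of $\Psi$ exists by compactness, and we fix one. Let $\ell$ be the spacing shared by the largest number of cities, and let $U$ be the union of the classes with spacing $\ell$.

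**Lemma 3.1** *We have $|U|=\Omega(n/\Lambda)$, and every class satisfies $|Z|\ge n^{\varepsilon/3}$ and $\ell_Z\le2n^{1-\varepsilon/3}$. Let $Y$ be any random variable, let $z\in U$ be uniform and independent of $(T,Y)$, and let $Z$ be its class. For some $c_0=c_0(\varepsilon)>0$:*

(i) *$\sum_cI(Y;W(c))=O(I(Y;T))$ and $I(z;Y\mid\mathrm{past},Z)\le I(Y;T)/|U|$.*

(ii) *If $g$ is a labelling of $U$ determined by $Y$, then*
$$H(g(z)\mid Z,Y)=O\big(H(g(z)\mid\mathrm{fut},Z,Y)+I(Y;T)/|U|\big).$$

(iii) *With probability $1-O(n^{-c_0})$ we have $\Pr(z\mid\mathrm{past},Z)\le n^{-c_0}$, and $z$ is a city $c$ with $H(W(c))\ge(1+\varepsilon)\Lambda$.*

(iv) *For a power of two $S'\le n^{\varepsilon/4}$, the $S'\ell$ positions after $z$ contain a city of $Z$ with probability $1-\tilde O(S'^{-c_0})$.*

*The mirror images hold as well.*

*Proof.* We first show that every distribution on $\mathcal N$ satisfies
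$$H(T)+\tfrac12\sum_c\big((1+2\varepsilon)\Lambda-H(W(c))\big)_+\le\log|\mathcal N|+O(n). \tag{2}$$
Let $B$ be the set of cities $c\ne1$ that have a positive summand and an even position. Describe $T$ by giving $B$, then the windows of its cities, and then $T$ among the tours containing these $2|B|$ arcs. By spreadness,
$$H(T)\le n+\mathbb E\sum_{c\in B}\Big(\log\frac1{\Pr(W(c))}-(1+2\varepsilon)\Lambda\Big)+\log|\mathcal N|.$$
Averaging with the same bound for odd positions gives (2).

The uniform distribution with the single class $\{2,\dots,n\}$ of spacing 1 has $\Phi\ge2\log|\mathcal N|-(1+\varepsilon)n\Lambda\ge\varepsilon n\Lambda$, by the chain rule. Hence, by (2), the maximizer has $\sum_Z\Phi(Z)\ge\varepsilon n\Lambda/2-O(n)$. Since $\Phi(Z)\le|Z|\Lambda$, we get $|U_0|\ge\varepsilon n/3$ and the bound on $|U|$. Deleting a class with $\Phi(Z)<0$ would increase $\Psi$. So $\Phi(Z)\ge0$, which gives $|Z|\ge n^{\varepsilon/3}$ and therefore the bound on $\ell_Z$.

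The second part of (i) follows from $\sum_pI(T_p;Y\mid T_1,\dots,T_{p-1})=I(T;Y)$, and it also holds with $U_0$ in place of $U$. For the rest of the proof let $z$ be uniform in $U_0$. Condition $T$ on $Y$, and split every class according to a labelling $g$ determined by $Y$. The positive parts in $\Psi$ do not decrease in expectation, by convexity. So the expected change of $\Psi$ is at least
$$\begin{aligned}&-(4/\varepsilon+2)I(Y;T)+\tfrac\varepsilon4\sum_cI(Y;W(c))\\&+|U_0|\big[(1+\tfrac\varepsilon3)H(g(z)\mid Z,Y)-H(g(z)\mid\mathrm{past},Z,Y)-H(g(z)\mid\mathrm{fut},Z,Y)\big].\end{aligned} \tag{3}$$
By maximality this is at most zero. A constant $g$ gives (i). A labelling that is constant outside $U$ gives (ii).

Now let $Y=B$ be a random subset of $U_0$ of expected density $\xi$, and let $g$ be its indicator. By (3), the expected loss is $O(|U_0|\xi\log(e/\xi))$. We consider three choices of $B$ and then modify the classes $Z\cap B$.

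* Let $B$ consist of the cities with $\Pr(z\mid\mathrm{past},Z)>n^{-\varepsilon/6}$. Given the past, at most $n^{\varepsilon/6}$ cities of $Z$ qualify. So $\Phi(Z\cap B)\le-\varepsilon\Lambda|Z\cap B|/6$, and deleting these classes gains $\varepsilon\Lambda/6$ per city.
* Let $B$ consist of the cities with $H(W(c))<(1+\varepsilon)\Lambda$. Deleting the classes gains at least $2\Lambda-\Lambda$ per city.
* Let $B$ consist of the cities not followed by a city of their class within $S'\ell_Z$ positions. Multiplying the spacings by $S'$ gains $(\varepsilon/3)\log S'$ per city.

In each case the gain per city must be $O(\log(e/\xi))$. Passing from $U_0$ to $U$ costs a factor $O(\Lambda)$, and (iii) and (iv) follow. ∎

Let $w(c,c')$ be the probability that $T$ contains the arc $(c,c')$, and let $w_c$ be the law of $W(c)$. An arc is *light* if $0<w(c,c')\le K^{-3}$. Give every city two *vertices* $c^{\rm out}$ and $c^{\rm in}$. A light arc becomes an edge of weight $w(c,c')$ between $c^{\rm out}$ and $c'^{\rm in}$.

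We partition this bipartite graph, starting with a single part. As long as some part has a subset $X$ of at most half its size that is joined to the rest of the part by weight less than $\varphi|X|$, we split $X$ off. A vertex is on the smaller side $O(\Lambda)$ times, so the total weight cut is $\tilde O(\varphi n)$. A light arc inside a final part is called *inner*.

Let $P$ be the random walk that follows inner arcs with probabilities proportional to $w$, and that stays put in a singleton part. In all other parts, weighted degrees lie in $[\varphi,1]$ and the conductance is at least $\varphi$. Thus a step along an arc has probability between $w$ and $w/\varphi\le K^{-2}$. By reversibility, all column sums of $P^i$ are at most $1/\varphi$.

In a non-singleton part, let $\pi(v)\ge\varphi/n$ be the degree of $v$ divided by the total edge weight of the part. By Cheeger's inequality [15], all eigenvalues other than $\pm1$ have modulus at most $1-\varphi^2/2$. Hence, within the part,
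$$\pi(v')/2\le P^i(v,v')\le2\pi(v')\qquad\text{for } i\ge h\text{ of the right parity.} \tag{4}$$

For a class $Z$, let $\kappa^{\rm in}$ be the part containing the most of its in-vertices, and define $\kappa^{\rm out}$ likewise.

**Definition 4** *A window $(a,d)$ of a city $z$ is* nice *if both its arcs are inner and $w_z(a,d)\le K^{-2}\min\{w(a,z),w(z,d)\}$. A city $z\in Z$ is* regular *if $z^{\rm in}\in\kappa^{\rm in}$, $z^{\rm out}\in\kappa^{\rm out}$, and its window is nice with probability at least $\varepsilon/6$.*

**Lemma 3.2** *Both arcs of $T$ at a uniform $z\in U$ are light with probability $1-O(n^{-c_0/2})$. With probability $1-\tilde O(\varphi)$, both are inner and $z$ is regular.*

*Proof.* We have $w(z^-,z)\le\Pr(z\mid z^-,Z)$. Lightness therefore follows from Lemma 3.1(iii), (F3) and their mirror images. The arcs are then inner with probability $1-\tilde O(\varphi)$. In that case the part of $z^{\rm out}$ can be read off $\mathrm{fut}(z)$. By (F4) and Lemma 3.1(ii), this part is $\kappa^{\rm out}$ with probability $1-\tilde O(\varphi)$. The same applies to $z^{\rm in}$.

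If $H(W(c))\ge(1+\varepsilon)\Lambda$, the windows of $c$ with probability at most $n^{-1-\varepsilon/2}$ have total mass at least $\varepsilon/4-o(1)$. With probability $1-o(1)$, both arcs at $c$ have weight at least $n^{-1-\varepsilon/4}$. Finally, all but a fraction $\tilde O(\varphi)$ of the cities of $U$ have a non-inner arc with probability at most $\varepsilon/20$. ∎

## 4 Subpaths with flexible ends

Next we fix some subpaths of $T$. We show that their ends remain flexible, and that fixing them hardly affects the other arcs we shall need.

Split the positions into $N=\lceil n/\ell\rceil$ *cells* of $\ell$ consecutive positions, the last one possibly shorter. A cell contains at most one city of each class in $U$. An *observation* makes two random choices, independently of everything else.

* It picks a uniform cell and reveals $T$ within distance $6L$ of it.
* It selects every city with probability $1/N$ and reveals the windows of the selected cities.

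An observation carries information $O(L\Lambda)$ about $T$. We adjust $\gamma$ so that $M=\gamma N$ is an integer.

Let $\rho$ consist of $j$ observations, where $j$ is uniform in $\{0,\dots,2qMJ-1\}$. Let $R$ consist of $2qM$ further observations, and let $s$ be uniform in $\{2,4,\dots,2S\}$. The numbers $j$ and $s$ are always regarded as known. By (1), $I(\rho,R;T)\le\gamma^{0.9}n$. Lemma 3.1(i), (iii) and (F1) give
$$\mathbb E\sum_c\|\mathrm{law}(W(c)\mid\rho,R)-w_c\|\le\gamma^{0.4}n,\qquad \Pr\big[\Pr(z\mid\mathrm{past},Z,\rho,R)>K^{-2}\big]\le\gamma^{0.4}. \tag{5}$$
For the second bound, note that at most $K^2$ values of $z$ exceed the threshold. If $V$ is one more observation, then
$$\sum_cI(W(c);V\mid\rho,R)=O(L\Lambda). \tag{6}$$
Indeed, the sum of the left side over all $j$ telescopes, and Lemma 3.1(i) bounds it by $O(qMJL\Lambda)$.

**Definition 5** *Let $T_{p_0}\in Z\subseteq U$, and let $T_p$ be the $s$-th next city of $Z$. If $p-p_0\le L$ and $p_0,p\in[10L,n-10L]$, then $\sigma=(Z,p_0,\langle T_{p_0+1},\dots,T_{p-1}\rangle)$ is a* segment. *Its subpath is its* core. *Its* front value *is $(T_{p_0},T_{p_0-1})$ and its* back value *is $(T_p,T_{p+1})$.*

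Write $\mathbb E^*f=\mathbb E\big[|U|^{-1}\sum_\sigma f\big]$, where the sum is over all segments of $T$. By Lemma 3.1(iv) with $S'$ of order $L/(S\ell)$, this measure has total mass $1-O(\theta^2)$. Conditional laws involving $\sigma$ refer to it. Let $\beta^-_\sigma$ and $\beta^+_\sigma$ be the laws of the front and back value given $(\rho,\sigma)$. For a back value $(x,d)$, we denote the two marginals by $\beta^+_\sigma(x)$ and $\beta^+_\sigma(d)$.

Now choose a class $Z\subseteq U$ with probability $|Z|/|U|$, and put $m=|Z|$. Divide $R$ into $2q$ groups of $M$ observations.

* Each of the first $q$ groups gives a *list* $\mathcal L_i$. An observation contributes a segment of class $Z$ if its cell contains the position $p_0$ of that segment. Repetitions count as separate entries.
* Each of the other groups gives a *sample*, consisting of its selected cities and their windows. A sample contains the cities independently, each with the same probability $\gamma'\in[\gamma/2,\gamma]$.

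Let $\mathcal K$ consist of $Z$, $\rho$ and the lists, with entries indexed by their observations. Let $\mathcal C$ consist of $\mathcal K$ and the samples. Since the cells are chosen uniformly,
$$\mathbb E\Big[\frac1{\gamma m}\sum_{\sigma\in\mathcal L_i}f\Big]=\mathbb E^*f \tag{7}$$
whenever $f$ depends on $T,\rho,\sigma$ and the observations other than the one producing $\sigma$. We use (7) to regard $\mathcal K$ and $\mathcal C$ as defined under $\mathbb E^*$. They are then determined by $\mathcal F=(\rho,R,\sigma)$, and so are the front and back values of all other entries.

Let $G$ be the largest multiple of $\ell$ below $p_0$, and put $\mathcal G=(\mathcal F,T_G,\dots,T_{p-1})$. Then
$$(\rho,\sigma)\subseteq\mathcal K\subseteq\mathcal C\subseteq\mathcal F\subseteq\mathcal G,$$
and $\mathcal G$ determines the front value. The next two lemmas show that the back of a segment looks almost the same under all these conditionings.

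**Lemma 4.1** *Let $\mathcal X_0\subseteq\dots\subseteq\mathcal X_S$, and let $V$ have at most $n^2$ values. For each value $v$ let $X_v$ have at most $2n$ values; it may also be undefined. Put $\beta_i=\mathrm{law}(V\mid\mathcal X_i)$ and $\alpha_i(v)=(\Pr[X_v=y\mid\mathcal X_i])_y$. For uniform $i<S$,*
$$\mathbb E\|\beta_{i+1}-\beta_i\|+\mathbb E\sum_v\beta_i(v)\frac{\|\alpha_{i+1}(v)-\alpha_i(v)\|}{\|\alpha_i(v)\|+1/n}=\tilde O(S^{-1/4}).$$

*Proof.* Divide the indices into intervals of length $\lceil\sqrt S\rceil$, and let $i_0$ start the interval containing $i$. Since $H(V)\le2\Lambda$, the chain rule and (F1) bound both $\mathbb E\|\beta_{i+1}-\beta_i\|$ and $\mathbb E\|\beta_i-\beta_{i_0}\|$ by $\tilde O(S^{-1/4})$. Each fraction has mean at most 2 given $\mathcal X_i$, so we may replace $\beta_i$ by $\beta_{i_0}$. It remains to show that, for fixed $v$ and given $\mathcal X_{i_0}$, the fractions of one interval have expected sum $\tilde O(S^{1/4})$.

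Condition on the history up to a stopping time $i_1$, and let $a=\|\alpha_{i_1}\|>0$. For $i\ge i_1$, both $\alpha_{i+1}/a$ and $\alpha_i/a$ are probability densities on pairs (outcome, $y$). By the martingale property, their Kullback–Leibler divergence is
$$a^{-1}\,\mathbb E\sum_y(\alpha_{i+1}\log\alpha_{i+1}-\alpha_i\log\alpha_i).$$
These divergences sum to at most $\log(2n/a)$. Pinsker's inequality and Cauchy–Schwarz give $\mathbb E\sum_{i\ge i_1}\|\alpha_{i+1}-\alpha_i\|=O(aS^{1/4}\sqrt{\log(2n/a)})$ within the interval.

Apply this at the first time when $\|\alpha_i\|\le2^{-l}$, for $l=0,\dots,\lceil\log_2n\rceil$. Every index is covered by a level $l$ for which its denominator is at least $2^{-l-1}$. ∎

Let $E_p(d)$ be the event that $d^-\in U$, the arc $(d^-,d)$ is inner, and $d^-$ has a position in $[p,p+2L]$. Let $\alpha_{\mathcal X}(d)$ be the vector with entries $\alpha_{\mathcal X}(d,y)=\Pr[E_p(d),\ d^-=y\mid\mathcal X]$, and put $a_{\mathcal X}(d)=\|\alpha_{\mathcal X}(d)\|$.

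**Lemma 4.2** *The following bounds and their mirror images hold.*

(a) *For $(\rho,\sigma)\subseteq\mathcal X\subseteq\mathcal F$, each of the following is at most $J^{-1/5}$:*
$$\mathbb E^*\|\mathrm{law}(\text{back value}\mid\mathcal X)-\beta^+_\sigma\|,\qquad \mathbb E^*\sum_d\beta^+_\sigma(d)\|\alpha_{\mathcal X}(d)-\alpha_{\rho,\sigma}(d)\|,$$
$$\mathbb E^*\sum_d\beta^+_\sigma(d)\|\mathrm{law}(d^-\mid\mathcal X)-\mathrm{law}(d^-\mid\rho,\sigma)\|.$$

(b) *Each of the following is at most $S^{-1/5}$:*
$$\mathbb E^*\|\mathrm{law}(\text{back value}\mid\mathcal G)-\beta^+_\sigma\|,\qquad\mathbb E^*\sum_d\beta^+_\sigma(d)\frac{\|\alpha_{\mathcal G}(d)-\alpha_{\mathcal F}(d)\|}{a_{\mathcal F}(d)+1/n}.$$

*Proof.* In both parts $V$ is the back value. For (a), fix $s$ and $j$ modulo $2qM$. Apply Lemma 4.1, with $J$ in place of $S$, to the filtration that contains $\sigma$ and adds $2qM$ observations per step. Take $X_{(x,d)}=(d^-,\mathbf 1_{E_p(d)})$, and use (F2).

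For (b), let $T_p$ be a uniform city of $U$. Let the $i$-th σ-field contain $\rho,R,Z,p$ and the cities strictly between $T_p$ and the $2i$-th previous city of $Z$, or the whole past if there is no such city. For $s=2i$, this σ-field decides whether a segment ends at $p$. If one does, it equals $\mathcal F$, and the next σ-field contains $\mathcal G$ because the spacing is $\ell$. Apply Lemma 4.1 with $X_{(x,d)}=d^-$, defined only on $E_p(d)$. Then use (F2), and use (a) to replace the weights by $\beta^+_\sigma$. ∎

For a vertex $v$ of a city $c$, put
$$e_{\mathcal X}(v)=\|\mathrm{law}(W(c)\mid\mathcal X)-w_c\|,\qquad\bar e_{\mathcal X}=q^{-1}\sum_{i\ge0}(1-1/q)^iP^ie_{\mathcal X}.$$
Thus $\bar e$ measures how much the conditioning changes the windows along a random walk. We have $\bar e\le2$, $P\bar e\le2\bar e$, and $P^ie\le4q\bar e$ for $i\le q$. Also $\sum\bar e\le\varphi^{-1}\sum e$ and $\sum\bar e^2\le\varphi^{-1}\sum e^2$.

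**Definition 6** *Given $\mathcal K$, a vertex $v$ is* clean *if $\mathbb E[\bar e_{\mathcal C}(v)\mid\mathcal K]\le\theta$. A city is clean if both its vertices are. If $y^{\rm out}$ is clean and lies in the part of $d^{\rm in}$, put $\eta_d(y)=\min\{\Pr[d^-=y\mid\mathcal K],1/Q\}$. Otherwise put $\eta_d(y)=0$. The city $d$ is* open *if $\|\eta_d\|\ge1/(2A)$.*

The second city $d$ of a back value need not be clean, since a long core may force it to occur nearby. We show that it still has enough clean predecessors.

**Lemma 4.3** *The following bound and its mirror image hold:*
$$\mathbb E^*\sum_{(x,d)\text{ inner}}\beta^+_\sigma(x,d)\,\mathbf 1[x\text{ is not clean or }d\text{ is not open}]=O(\theta).$$

*Proof.* For a positive multiple $G$ of $\ell$ with $G+4L<n$, and for $G<p\le G+2L$, put
$$\mathcal G_{G,p}=(\rho,R,T_G,\dots,T_{p-1},\text{class of }T_p).$$
This is a filtration in $p$. It decides whether a segment has the parameters $(G,p)$. In that case conditioning on it is the same as conditioning on $\mathcal G$. We define three kinds of exceptional cities.

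* $D_0$ contains the cities with a vertex satisfying $\bar e_{\rho,R}>\theta^2$. By (5), $\mathbb E|D_0|\le\gamma^{1/3}n$.
* Define $\bar e'_{G,p}$ like $\bar e$, using the distance between the laws of $W(c)$ given $\mathcal G_{G,p}$ and given $(\rho,R)$. It is a submartingale in $p$. Let $D_{G,p}$ contain the cities with a vertex at which it has exceeded $\theta^2$ by time $p$. Doob's inequality, (F1) and (6) give $\sum_G\mathbb E|D_{G,G+2L}|\le\theta^{-5}LN$.
* $D'_{G,p}$ contains $D_{G,p}$ and every city whose conditional probability of lying among $T_G,\dots,T_{G+4L}$ has exceeded $1/Q$ by time $p$. By Doob's inequality, this adds at most $5LQ$ cities in expectation. We keep $D'_{G,p}$ constant for $p\ge G+2L$.

Outside $D_0\cup D_{G,p}$ we have $\bar e_{\mathcal G}\le2\theta^2$.

*Step 1: cities of $U$ are rarely exceptional when they are visited.* Let $X_G$ be the set of cities $T_p\in U\cap(D_0\cup D'_{G,p})$ with $G<p\le G+4L$. Then
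$$\sum_G\mathbb E|X_G|\le\gamma^{1/4}n. \tag{8}$$
Indeed, a position belongs to $O(L/\ell)$ of these intervals. So the cities of $D_0$ and those in the event bounded in (5) contribute $O(\gamma^{1/3}nL/\ell)$. For the remaining cities, condition on $\rho$, $R$, the past and the class $Z'$ of $T_p$. The contribution of position $p$ is then at most $K^{-2}|D'_{G,p}\cap Z'|$. Each class occurs $O(L/\ell)$ times in the interval, and (8) follows from (1).

Consequently $\bar e_{\mathcal G}$ has mean $O(\theta^2)$ at the two vertices of $T_p$. By Lemma 4.2(b), the same holds for $x$ drawn from $\beta^+_\sigma$. By (F2) and Markov's inequality, the unclean $x$ have weight $O(\theta)$.

*Step 2: nearby predecessors are rarely exceptional.* Put $B_G(d)=\sum_{G<p\le G+2L}\Pr[T_{p+1}=d\mid\mathcal G_{G,p}]$. Since $d$ occurs only once, the terms from $p$ onwards have conditional expected sum at most 1. Hence $\mathbb EB_G(d)^2\le2\mathbb EB_G(d)$, and $\mathbb E\sum_dB_G(d)^2\le4L$. By (8) and Cauchy–Schwarz,
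$$\mathbb E^*\sum_d\Pr[T_{p+1}=d\mid\mathcal G]\sum_{y\in D_0\cup D'_{G,p}}\alpha_{\mathcal G}(d,y)\le\frac1{|U|}\sum_G\mathbb E\sum_{y\in X_G}B_G(y^+)\le\gamma^{1/10}.$$

*Step 3: if a nearby predecessor is unlikely, then $d$ is rarely exceptional.* Fix $G$ and $d$. Stop at the first time $p^*$ when $d\in D_{G,p^*}$ and $\Pr[E_{p^*}(d)\mid\mathcal G_{G,p^*}]\le3/A$. If $d$ follows a city $T_p\in U$ along an inner arc with $p^*\le p\le G+2L$, then $E_{p^*}(d)$ occurs.

Now consider the segments whose back value $(x,d)$ is inner, with $d\in D_0\cup D_{G,p}$ and $a_{\mathcal G}(d)\le3/A$. By the preceding observation, their $\mathbb E^*$-weight is at most $(\gamma^{1/3}n+3\theta^{-5}LN/A)/|U|\le\theta^2$.

*Step 4: passing to $\mathcal K$.* Draw $(x,d)$ from $\beta^+_\sigma$, and keep only inner arcs. By Steps 2 and 3, Lemma 4.2 and Markov's inequality, the following hold outside weight $O(\theta^2)$:

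* $\|\alpha_{\mathcal G}(d)-\alpha_{\mathcal K}(d)\|\le\theta^2(a_{\mathcal K}(d)+1/A)$;
* $\alpha_{\mathcal G}(d)$ has mass at most $\theta^2/A$ on $D_0\cup D'_{G,p}$;
* if $a_{\mathcal G}(d)\le3/A$, then $\bar e_{\mathcal G}(d^{\rm in})\le2\theta^2$.

*Case (a): $a_{\mathcal K}(d)\ge1/A$.* Draw $y$ proportionally to $\alpha_{\mathcal K}(d)$. Then $\bar e_{\mathcal G}(y^{\rm out})$ has integral $O(\theta^2)$ over this case. The weights of $d$ and $y$ are determined by $\mathcal K$. So by (F2), outside weight $O(\theta)$, three quarters of $\alpha_{\mathcal K}(d)$ lie on clean vertices. Moreover $\alpha_{\mathcal G}(d,y)\le1/Q$ outside $D'_{G,p}$. Truncating $\alpha_{\mathcal K}(d)$ at $1/Q$ therefore loses only a fraction $O(\theta^2)$. Hence $\|\eta_d\|\ge a_{\mathcal K}(d)/2$.

*Case (b): $a_{\mathcal K}(d)<1/A$.* The first and third properties imply that $\mathbb E[\bar e_{\mathcal G}(d^{\rm in})\mid\mathcal K]\le\theta/8$ outside weight $O(\theta)$. One step of $P$ from $d^{\rm in}$ then reaches a clean vertex with probability at least $3/4$. The inner arcs into $d$ have total weight at least $\varphi$. Also $\|\mathrm{law}(d^-\mid\mathcal K)-w(\cdot,d)\|\le q\theta\le\varphi/4$. Hence $\|\eta_d\|\ge\varphi/2$.

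In both cases $d$ is open. ∎

To arrange segments in rings, we trim their laws within each list. From $\beta^+_\sigma$ delete every value $(x,d)$ with $\beta^+_\sigma(x)>1/K$ or $\sum_{\sigma'\ne\sigma}\beta^+_{\sigma'}(x,d)>1/K$. Then, for each $x$ whose total mass in the list exceeds $\gamma$, scale this mass down to $\gamma$. Treat $\beta^-_\sigma$ in the same way. The trimmed laws satisfy
$$\tilde\beta^\pm_\sigma(x)\le\frac1K,\qquad\sum_{\sigma\in\mathcal L_i}\tilde\beta^\pm_\sigma(x,d)\le\frac2K,\qquad\sum_{\sigma\in\mathcal L_i}\tilde\beta^\pm_\sigma(x)\le\gamma. \tag{9}$$

A *move* from $x$ to $x'$ through $\mathcal L_i$ consists of an entry $\sigma$, a front value $(x,a)$ and a back value $(x',d)$. Its weight is
$$\omega_i=\gamma^{-1}\tilde\beta^-_\sigma(x,a)\,\tilde\beta^+_\sigma(x',d).$$
By (9), the moves leaving a given city have total weight at most 1, and so do the moves entering it.

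A *block* is a sequence of $t$ consecutive moves through $t$ specified distinct lists. Its weight is $\Omega=m^{-1}\prod\omega_i$. Let $\Omega(x,x')$ be the total weight of the blocks from $x$ to $x'$.

**Lemma 4.4** $\ \mathbb E\sum_{x,x'\in Z}\big(m^{-2}-\Omega(x,x')\big)_+=\tilde O(t^{-1/2})$.

*Proof.* We first show that trimming loses $\mathbb E^*$-mass $O(\theta^2)$. For the first kind of deletion this follows from (5) and (F3), since $\sigma$ is determined by the class and the past of $T_p$.

For the second kind, use (7). The arcs with $\sum_{\sigma'\ne\sigma}\beta^+_{\sigma'}>1/K$, taken over all classes, form a set determined by $(\rho,R)$. Its expected size is at most $K\gamma n$, so its light arcs have expected total weight at most $n/K^2$. By (5) and Lemma 3.2, the true back value lies in this set with probability at most $\gamma^{1/3}$. Lemma 4.2(a) transfers the bound to $\beta^+_\sigma$, with an error $J^{-1/5}$.

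For the scaling, reveal the entries of the list in order. If $\beta^+_\sigma(x)>1/K$, put $\hat\beta_\sigma(x)=0$. Otherwise let $\hat\beta_\sigma(x)$ be the minimum of $\beta^+_\sigma(x)$ and the probability of $T_p=x$ given $\rho$, $\sigma$ and the earlier entries. Each observation adds at most $1/K$ to $\sum_\sigma\hat\beta_\sigma(x)$, with conditional mean at most $1/N$. So this sum is at most $\gamma$ plus a martingale of variance at most $\gamma/K$. With Lemma 4.2(a), the scaling loses at most $(\gamma K)^{-1/2}+J^{-1/5}$.

It follows that $m^{-1}\sum\omega_i$ has mean $1-O(\theta^2)$. Add to each list one dummy entry that carries the missing weight leaving and entering each city. Given $\mathcal K$, we obtain a Markov chain $x_0,\sigma_1,x_1,\dots,\sigma_t,x_t$ in which every $x_i$ is uniform on $Z$. It uses a dummy with average probability $O(t\theta^2)$. Data processing gives
$$I(x_0;x_{i-1})\ge I(x_0;x_i)+I(x_0;x_{i-1}\mid\sigma_i).$$
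So for some $i$ the last term has mean at most $\Lambda/t$.

Let $\zeta_x$ be the law of $x_0$ given $x_{i-1}=x$, and let $\zeta_\sigma$ be its law given $\sigma_i=\sigma$. The former depends only on $\rho$ and the earlier lists. By (F1), (7) and the mirror image of Lemma 4.2(a),
$$\mathbb E^*\|\zeta_{T_{p_0}}-\zeta_\sigma\|=\tilde O(t^{-1/2}).$$

Label each $z\in U$ by $g(\zeta_z)$, with $g$ from (F5) and with the lists of the class of $z$. The labelling is determined by $Y=(\rho,R,g)$. For $z=T_{p_0}$, the segment $\sigma$ is determined by $Z$ and $\mathrm{fut}(z)$. Moreover $g(\zeta_\sigma)$ guesses the label of $z$ with error $\tilde O(t^{-1/2})$. By (F4) and Lemma 3.1(ii), two independent uniform cities $x,x'\in Z$ have different labels with probability $\tilde O(t^{-1/2})$.

Hence $\mathbb E\|\zeta_x-\zeta_{x'}\|=\tilde O(t^{-1/2})$. So the law of $(x_0,x_{i-1})$, and therefore that of $(x_0,x_t)$, is within expected distance $\tilde O(t^{-1/2})$ of the uniform law on $Z^2$. Discarding the dummies proves the lemma. ∎

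## 5 Embedding a formula

Fix a formula with at most $k/6$ clauses, and put $r=kt$. We build a bipartite graph $\Gamma$ with in-vertices and out-vertices. A *wire* is a path with $2kh$ edges.

A *switch* contains, for each $j$ modulo $r$, the two paths
$$b_j^{\rm in},\ v_j^{\rm out},\ x_j^{\rm in},\ a_{j+1}^{\rm out},\ y'^{\,\rm in}_{j+1}\qquad\text{and}\qquad y_j^{\rm out},\ d_j^{\rm in},\ x_j^{\rm out},\ u_{j+1}^{\rm in},\ b'^{\,\rm out}_{j+1}.$$
The paths of the first kind, for $j=1,\dots,r$, are joined in series by wires to form the *in-track*. Those of the second kind form the *out-track*. We colour the edges of each track $0,1,0,1,\dots$ in this order.

Each occurrence of a variable in a clause gets one *positive* and one *negative* switch. Below, the tracks of positive switches are traversed backwards, and those of negative switches forwards.

* A clause has an in-vertex, its *centre*, with three *legs*, one per occurrence. A leg consists of a wire, the positive in-track, a wire, the negative in-track, and a wire ending in a *leaf*.
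* A variable has a cycle, formed by the out-tracks of all its switches joined by wires.

An *embedding* assigns a city to every vertex and a core to every index $j$ of every switch. The core leads from $u_j$ to $v_j$. The vertices $x_j^{\rm in}$ and $x_j^{\rm out}$ get the same city, and neither these cities nor the cores include city 1. Each edge becomes an arc from its out-vertex to its in-vertex. We require that edges with a common vertex become different arcs.

The digraph $\Delta$ is obtained from the complete digraph by deleting arcs. For each out-vertex, we delete the arcs leaving its city other than the images of its edges. For each in-vertex other than a leaf, we do the same with entering arcs. For each city of a core except the last, we delete all leaving arcs except the core arc.

**Lemma 5.1** *The digraph $\Delta$ encodes the formula, where $e^1_\xi,e^0_\xi$ are the images of the first two edges of the cycle of $\xi$.*

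*Proof.* A tour in $\Delta$ contains all cores and uses exactly one edge at every vertex other than a leaf. On each leg and each cycle it therefore uses either the odd-numbered or the even-numbered edges. Exactly one leg of every clause is odd.

No switch can use colour 1 on its in-track and colour 0 on its out-track. Otherwise the cores and the arcs $(v_j,x_j)$ and $(x_j,u_{j+1})$ would form a closed walk in the tour that avoids city 1. For a positive switch, this says that an odd leg forces an odd cycle. For a negative switch it gives the converse. Hence the odd cycles form a solution. ∎

Conversely, a solution determines a matching in $\Gamma$. We take the odd edges on the cycles and legs of true variables, and the even edges elsewhere. Both tracks of a switch then use the same colour, which we call its *state*. A tour that contains the cores and the arcs of this matching lies in $\Delta$ and represents the solution.

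**The random embedding.** Draw $\mathcal K$, and give each index $j$ of each switch its own list. The following choices are independent unless stated otherwise. Missing probability mass and violated requirements count as *failure*.

1. For each switch, draw $x_0=x_r,x_t,\dots,x_{(k-1)t}$ uniformly from $Z$. Join consecutive ones $x,x'$ by a block, chosen with probability $\Omega/\max\{m^{-2},\Omega(x,x')\}$. This gives a *ring* of $r$ moves. Move $j$ supplies $\sigma_j$ with its core, the front value $(x_{j-1},a_j)$ and the back value $(x_j,d_j)$.

2. Write $\beta^+$ for $\beta^+_{\sigma_j}$. Call $d_j$ *tight* if $\beta^+(d_j)\ge1/Q$, and *loose* otherwise.
   * If $d_j$ is tight, draw a back value $(b_j,\hat d_j)$ from $\beta^+$ conditioned on $\hat d_j=d_j$, and put $y_j=b_j$.
   * If $d_j$ is loose, require it to be open. Draw $(b_j,\hat d_j)$ from $\beta^+$, and draw $y_j$ proportionally to $\eta_{d_j}$.

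   Require that $(x_j,d_j)$ is inner, that $x_j$ and $b_j$ are regular, that $b_j$ is clean, and that $\beta^+(b_j)\le1/K$. Obtain $b'_j$ and $y'_j$ from the front value by the mirror image of this rule. Draw centres and leaves uniformly from $Z$, and require them to be regular and clean.

3. Draw a window from $w_{b_j}$, conditioned on being nice. Its entering arc is the first edge of the wire at $b_j^{\rm in}$. In the tight case, its leaving arc is the first edge of the wire at $y_j^{\rm out}$. Treat $b'_j$ by the mirror image. At all other wire ends, the first edge is a step of $P$.

4. Complete each wire by a walk $P$ conditioned on its two endpoints. Require that edges with a common vertex become different arcs.

Step 4 is possible by (4), because both ends of a wire lie in $\kappa^{\rm in}$ or both lie in $\kappa^{\rm out}$. We use two estimates repeatedly.

*Opening a ring.* Given its ends, a block has probability at most $m\prod\omega_j$. If we sum over one block, the other moves of the ring form an open chain of probability at most $m^{-1}\prod\omega_j$. If we sum over no block, we may still drop the condition $x_0=x_r$ and use this bound, at the cost of a factor $m$.

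*Cutting a wire.* Sum over a subpath of $l$ edges that contains neither of the two first edges, and let $v,v'$ be its ends. By (4) and reversibility, the rest of the wire has at most $2P^l(v,v')/\pi(v')$ times its probability under two unconditioned walks continuing the first edges. This factor is at most 4 if $l\ge h$, and at most $n^2$ in any case.

**Lemma 5.2** *The probability of failure is $o(1)$.*

*Proof.* By Lemma 4.4, Step 1 fails with probability $\tilde O(k^2t^{-1/2})$.

Opening the ring at another block shows that $(\sigma_j,x_j,d_j)$ has probability at most $\beta^+_{\sigma_j}(x_j,d_j)/(\gamma m)$. The corresponding bound for $(\sigma_j,b_j)$ is twice as large. By (7), Lemmas 3.2 and 4.3, and the first deletion estimate in Lemma 4.4, each requirement of Step 2 fails with probability $\tilde O(\varphi)$. For centres and leaves use Lemma 3.2 and (5). There are $O(k^2t)$ requirements.

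It remains to bound the probability that two edges at a vertex coincide. Given Step 1, each of $b_j,y_j,b'_j,y'_j$ takes any fixed admissible value with probability $O(A/Q)$. Given move $j$, the moves with front value $(x_j,v_j)$ have weight at most $2/(\gamma K)$ by (9). The event $d_j=u_{j+1}$ is the mirror image of this. A coincidence involving a wire edge has probability $O(K^{-2})$, as we see by cutting the wire elsewhere. There are $O(q)$ pairs of edges to consider, so the total is $o(1)$. ∎

Fix a solution. We divide the arcs of its matching into *objects*. Each object has a *site*, a *value*, and a reference law $\nu$ for the values at that site.

* In a switch of state 0, move $j$ gives a *port*. Its site is $\sigma_j$ and its value is $((x_{j-1},a_j),(b_j,\hat d_j))$. Here $\nu=\beta^-_{\sigma_j}\otimes\beta^+_{\sigma_j}$.
* If $d_j$ is loose, move $j$ also gives a *link*, with site $d_j$ and value $y_j$. Here $\nu=\mathrm{law}(d_j^-\mid\mathcal K)$. Switches of state 1 give the mirror images of ports and links.
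* Each matching edge on a wire is a *wire object*. Its *depth* is its number counted from the nearer end of the wire. Its site is the city of its endpoint on that side, its value is the other city, and $\nu$ is given by $w$. If the edge comes from a window in Step 3, the object is that whole window. In the tight case it then serves both wires.

For a site and value $o$, put $\lambda(o)=\nu(\text{value})$ for ports and $\lambda(o)=\gamma'\nu(\text{value})$ otherwise. There are at most $q$ potential objects, some of which may be absent. Number them $O_1,O_2,\dots$ with the wire objects first, by decreasing depth, then the links, and then the ports.

**Lemma 5.3** *Given $\mathcal K$, for all $i$, all $I\subseteq\{1,\dots,i-1\}$ and all choices of $o_j$,*
$$\Pr[\text{no failure, and }O_j=o_j\text{ for }j\in I\cup\{i\}]\le\chi_i(o_i)\prod_{j\in I}\frac{\lambda(o_j)}q. \tag{10}$$
*Here $\chi_i(o)/\nu(\text{value})$ is a constant multiple of*

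* *$1/(\gamma m)$ for a port;*
* *$A(\gamma m)^{-1}\sum_\sigma\beta^+_\sigma(d)$ for a link with site $d$, summed over the list of its move, or the mirror image of this;*
* *$f_i(\text{site})/\varphi$ for a wire object, where $f_i$ arises by fewer than $q$ steps of $P$ from a measure of mass at most 1 on clean vertices.*

*Proof.* Call the objects with index in $I\cup\{i\}$ *prescribed*. It suffices to obtain a factor $O(Q^{-1/2})\lambda(o_j)$ for each $j\in I$.

*Wires.* Condition on Step 1 and on the cities of Step 2 that occur in ports and links. Sum over Step 4 for all wires without a prescribed object. In every other wire, consider a half that does not contain $O_i$. If it has $h$ consecutive edges beyond its first edge without a prescribed object, cut the wire there. Otherwise it contains at least $k-1$ objects of $I$. We then cut at a single non-matching edge, and the factor $n^2\le2^{k-1}$ costs only a constant per object.

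We now have unconditioned walks. For an object of depth 1, the site is a centre, a leaf, or a city of Step 2 on which we have not conditioned. It takes the prescribed value with probability $O(A/Q)$. Every other wire object is preceded in its walk by a non-matching step, which hits the prescribed vertex with probability $O(K^{-2})$. If two such steps come from one nice window, their joint probability is $O(K^{-2})$ times the weight of either arc. So this factor is available for both.

Once its starting vertex is hit, the object has probability $O(\nu/\varphi)$. This gives the required factors. If $O_i$ is a wire object, no object of $I$ lies between it and its end of the wire. The walk from that clean end gives $f_i$.

*Rings.* By symmetry, consider state 0. Open each ring at a block without prescribed objects. If there is none, the ring has at least $k-1$ objects of $I$, and the factor $m\le2^{k-1}$ again costs a constant per object.

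Given $d_j$, a link takes a prescribed value with probability at most $2A\nu\le4A\lambda/\gamma$. If the port of move $j$ is prescribed, the move and the port together have weight at most $\gamma^{-1}\lambda(\text{port})\,g(x_j,d_j)$. Here $g=\tilde\beta^+$ for loose $d_j$, $g=\tilde\beta^+/\beta^+(d_j)$ for tight $d_j=\hat d_j$, and $g=0$ otherwise. Thus:

* $g$ has total mass at most 2;
* $g$ has mass at most $Q/K$ on each $x_j$;
* for loose $d_j$, it has mass at most $1/Q$ on $d_j$ and at most $1/K$ on each pair $(x_j,d_j)$.

If the port is not prescribed, the same bounds hold for $g=\tilde\beta^+$, with total mass at most 1.

First sum backwards, with $x_j$ fixed. A prescribed port contributes at most $\lambda Q/(\gamma K)$, and a link of the same move adds a factor $4A\lambda/\gamma$. A link alone contributes at most $(2/(\gamma K))\cdot4A\lambda/\gamma$, by (9). This handles all rings not containing $O_i$, and the moves before $O_i$ in its own ring.

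After $O_i$ we sum forwards, pairing the link of move $j$ with the port of move $j+1$. Prescribing the link, the port, or both fixes $d_j$, $x_j$, or both. This gives a factor $1/Q$, $Q/K$, or $1/K$, respectively. It is multiplied by $4A\lambda/\gamma$ for the link and by $\lambda/\gamma$ for the port. By (1), all these factors are small enough.

The factor $m^{-1}$ and the move containing $O_i$ give $\chi_i$. For a link we use here that no port is prescribed. ∎

**Lemma 5.4** *With probability $1-o(1)$, the embedding succeeds and some tour of $\mathcal N$ contains all cores and all arcs of the matching.*

*Proof.* Fix $\mathcal K$. For each potential object create an independent *table*. The table of a port has all entries of its list as sites. Any other table contains each city as a site with probability $\gamma'$. Each site gets an independent proposed value from its law $\nu$. To *plant* an object, add its site to its table and overwrite the proposal there with its value.

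Process the tables in order, and the sites within each table in a fixed order. At a site, let $\hat\nu$ be the law of its true value in $T$, given $\mathcal K$ and the earlier answers. Accept the proposal $v$ as the answer with probability $\min\{1,\hat\nu(v)/\nu(v)\}$. Otherwise draw the answer proportionally to $(\hat\nu-\nu)_+$.

The answers are always consistent with a tour in the support of $\mathrm{law}(T\mid\mathcal K)$. Such a tour belongs to $\mathcal N$ and contains all cores. It therefore suffices to show that, when all objects are planted, all are accepted with probability $1-o(1)$. Note that without planting the answers have exactly the law of the true values.

Let $\psi_i(o)$ be the probability that $o$ is rejected when it is planted in table $i$ and nothing else is planted. Now plant all objects, and restrict to the event that there is no failure and $O_i=o$. Relative to unplanted tables, the first $i-1$ tables then have the density
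$$Y_o=\sum_{(o_j)_{j<i}}\Pr[\text{no failure},\ (O_j)_{j<i}=(o_j)_{j<i},\ O_i=o]\prod_{j<i\text{ present}}\frac{\mathbf 1[o_j\in\text{table }j]}{\lambda(o_j)}.$$
In $\mathbb EY_o^2$, table $j$ contributes at most $1+1/\lambda(o_j)$ if the two summands have the same object $o_j$, and at most 1 otherwise. Expanding the product and using (10) gives
$$\mathbb EY_o^2\le(1+1/q)^q\,\chi_i(o)\Pr[\text{no failure},\ O_i=o].$$
Two applications of Cauchy–Schwarz now yield
$$\Pr[\text{no failure},\ O_i\text{ is rejected}]\le\Big(3\sum_o\chi_i(o)\psi_i(o)\Big)^{1/2}. \tag{11}$$

At a fixed site, the $\nu$-average of $\psi_i$ is at most the expected distance between $\nu$ and the law of the true value given $\mathcal X$. Here $\mathcal X$ consists of $\mathcal K$ and the earlier sites with their true values. We may take the sites of the non-port tables from the $q$ samples. There are three cases.

* For a wire object, $\mathcal X\subseteq\mathcal C$. By (F2) and cleanliness, $\sum\chi_i\psi_i=O(q\theta/\varphi)$.
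* For a link, $\mathcal X\subseteq\mathcal C$. By (7) and Lemma 4.2(a), the sum has mean $O(AJ^{-1/5})$.
* For a port, $\mathcal X\subseteq\mathcal F$ under (7). Reveal first the front value and then the back value. By the mirror image of Lemma 4.2(a), by Lemma 4.2(b) and by (F2), the sum has mean $O(S^{-1/5})$.

All three bounds are $O(q^2\theta)$. Averaging (11) over $\mathcal K$ and summing over $i$ gives $O(q^2\sqrt\theta)=o(1)$. Lemma 5.2 completes the proof. ∎

We now drop the assumption of spreadness.

**Theorem 1** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all large $n$. Let $\mathcal N$ be any set of at least $n^{(1/2+\varepsilon)n}$ tours, and let $F$ be a formula with at most $n^\delta$ clauses. Then there are $n$ digraphs encoding $F$ such that every solution of $F$ is represented by a tour of $\mathcal N$ in one of them.*

*Proof.* We may assume $\varepsilon\le1/2$. Choose a maximal set $E$ of arcs that lies in at least $n^{-(1/2+\varepsilon/2)|E|}|\mathcal N|$ tours of $\mathcal N$. There are at least $n^{\varepsilon n/2}$ such tours. So $E$ is a union of paths, and contracting them leaves $n'\ge\varepsilon n/2$ cities. By maximality, the contracted tours form an $(\varepsilon/2)$-spread set.

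Apply the random embedding to this set and undo the contraction. On failure take the digraph without arcs, which encodes $F$ trivially. By Lemmas 5.1 and 5.4, the result always encodes $F$, and each fixed solution is represented with probability at least $1/2$. There are fewer than $2^n$ solutions. So $n$ independent trials cover all of them with positive probability. ∎

## 6 The size of searchable neighbourhoods

The one-in-three relation expresses every Boolean relation with the help of auxiliary variables [14]. Applying this gate by gate turns any Boolean circuit into a formula of linear size. The solutions of this formula, restricted to designated variables, are exactly the accepted inputs.

**Theorem 2** *Let $\varepsilon>0$, and let $\mathcal N_n$ contain at least $n^{(1/2+\varepsilon)n}$ tours for all large $n$. Suppose that a polynomial time algorithm, given any not necessarily symmetric matrix with distances in $\{1,2\}$, finds a tour no longer than the shortest tour of $\mathcal N_n$. Then* NP ⊆ P/poly. *The same holds for the Path-TSP.*

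*Proof.* Fix a language in NP and an input length. Turn the verifying circuit into a formula, and choose a polynomially bounded $n$ to which Theorem 1 applies. Its digraphs and their specified arcs serve as advice.

Given an input, delete from each digraph the arc $e_\xi^{1-b}$ whenever the input variable $\xi$ has value $b$. Give the remaining arcs length 1 and all other arcs length 2. If the input is in the language, some tour of $\mathcal N_n$ has length $n$ in one of these instances. Otherwise no tour at all has length $n$ in any of them. So $n$ calls of the algorithm decide the input.

For the Path-TSP, identifying the two prescribed ends turns the paths into tours on $n-1$ cities. ∎

**Theorem 3** *Let $\varepsilon>0$, and let $\mathcal N_n$ contain at least $n^{(3/4+\varepsilon)n}$ undirected tours for all large $n$. If $\mathcal N_n$ is polynomially searchable on symmetric matrices, then* NP ⊆ P/poly.

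*Proof.* Orient each tour and cut it into $n'=\lfloor n/2\rfloor$ paths with two cities each, except for one with three cities if $n$ is odd. There are at most $2^nn^{\lceil n/2\rceil}$ such path systems. So one system is shared by at least $n'^{(1/2+\varepsilon)n'}$ tours. Contract it and construct the digraphs as in Theorem 2.

Give length 0 to the edges of the paths. For each arc of a digraph, give length 1 to the edge between the last city of its tail and the first city of its head. Give length 2 to all other edges. The undirected tours of length $n'$ then correspond exactly to the tours of the digraph, and all other tours are longer. ∎

**Theorem 4** *For every $\varepsilon>0$ there is a $\delta'>0$ such that, for large $n$, the convex hull of the arc incidence vectors of any set of at least $n^{(1/2+\varepsilon)n}$ tours has no linear extended formulation with fewer than $2^{n^{\delta'}}$ inequalities.*

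*Proof.* Let $l=\lfloor n^{\delta/3}\rfloor$. Apply Theorem 1 to a formula of size $O(l^2)$ whose solutions project onto the matrices $xx^{\mathsf T}$ with $x\in\{0,1\}^l$. The tours inside one digraph span a face of the convex hull. Reading the arcs $e^1_\xi$ maps these $n$ faces linearly to polytopes whose joint convex hull is the correlation polytope $\mathrm{conv}\{xx^{\mathsf T}\}$.

By Balas's construction for unions [2], a formulation with $f$ inequalities gives one with at most $n(f+1)$ inequalities for the correlation polytope. That polytope requires $2^{\Omega(l)}$ inequalities [5]. ∎

## 7 Conclusions and perspectives

Unless NP ⊆ P/poly, the assignment neighbourhood has the largest possible exponent among polynomially searchable neighbourhoods for the asymmetric TSP and Path-TSP. The bound applies to every neighbourhood that is fixed independently of the distances, including those obtained from solvable cases.

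Three questions remain. For the symmetric TSP we have only placed the best exponent between $1/2$ and $3/4$. Our reduction is non-uniform, and it would be interesting to replace its hypothesis by P ≠ NP. Finally, the theorems leave a factor $n^{o(n)}$ undetermined, and we do not know whether every polynomially searchable neighbourhood has at most $2^{O(n)}\lfloor n/2\rfloor!$ members.

## References

[1] Ryan Alweiss, Shachar Lovett, Kewen Wu, and Jiapeng Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.

[2] Egon Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[3] Eranda Çela, Vladimir G. Deineko, and Gerhard J. Woeginger. The Path-TSP: two solvable cases. See also: Travelling salesman paths on Demidenko matrices, arXiv:2009.14746.

[4] Vladimir G. Deineko and Gerhard J. Woeginger. A study of exponential neighborhoods for the travelling salesman problem and for the quadratic assignment problem. *Mathematical Programming*, 87:519–542, 2000.

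[5] Samuel Fiorini, Serge Massar, Sebastian Pokutta, Hans Raj Tiwary, and Ronald de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2):17, 2015.

[6] Gregory Gutin. Exponential neighbourhood local search for the traveling salesman problem. *Computers and Operations Research*, 26:313–320, 1999.

[7] Gregory Gutin and Anders Yeo. Upper bounds on ATSP neighborhood size. *Discrete Applied Mathematics*, 129:533–538, 2003.

[8] Gregory Gutin, Anders Yeo, and Alexei Zverovitch. Exponential neighborhoods and domination analysis for the TSP. In *The Traveling Salesman Problem and Its Variations*. Kluwer, 2002.

[9] Vadim A. Kaimanovich and Anatoly M. Vershik. Random walks on discrete groups: boundary and entropy. *Annals of Probability*, 11:457–490, 1983.

[10] Jon Kleinberg and Éva Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 49:616–639, 2002.

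[11] Andrea Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403, 2008.

[12] Elchanan Mossel, Jonathan Niles-Weed, Nike Sun, and Ilias Zadik. A second moment proof of the spread lemma. Preprint, 2022.

[13] Prasad Raghavendra and Ning Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA '12*, pages 373–387, 2012.

[14] Thomas J. Schaefer. The complexity of satisfiability problems. In *STOC '78*, pages 216–226, 1978.

[15] Alistair Sinclair and Mark Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82:93–133, 1989.
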